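# Branch and Prune: The Validation and Training Cost of Learning from Data Curricula

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner can sample from $K$ training distributions and holds a small validation set from a target distribution, which need not be a mixture of them. By re-using partially trained models while changing the training mixture, it can reach models that are optimal for no fixed mixture. We determine what it costs to compete with the best of these models.

For smooth, strongly convex losses with condition number $\kappa$, consider all models that gradient descent can reach under any schedule of mixtures and stable step sizes, in any dimension. We prove that the worst-case metric entropy of this set is
$$H(\varepsilon)=\min\{\varepsilon^{-2},\,(K\kappa/\varepsilon)^{2/3}\}$$
up to logarithmic factors. In normalized units, the minimax regret with $n$ validation samples is $\tilde\Theta(\min\{n^{-1/2},\sqrt{K\kappa}\,n^{-3/4}\})$, and regret $\varepsilon$ requires an SGD budget of $\exp(\tilde\Theta(H(\varepsilon)))$. One tree search attains both bounds. The lower bounds hold for every $K\ge2$.

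## 1 Introduction

When target data are scarce, it is common to train on other datasets and use the target data only to decide how to combine them. Faw, Sen, Shanmugam, Caramanis and Shakkottai [6] formalized this problem with $K$ sources, a budget of SGD steps, and an oracle for the validation loss of models trained on the sources. Their algorithm, Mix&Match, relies on *model re-use*: a model trained on one mixture is the starting point for another. They assume that the target is a mixture of the sources, and they leave open how large the validation set behind the oracle must be (their Remark 1).

If the target is a mixture, some fixed mixture is optimal and re-use only saves computation. But a new country or department, as in several experiments of [6], need not be a mixture of the old ones. Re-use then changes *what can be learned*, because the final model depends on the whole sequence of mixtures, or *curriculum*. A curriculum has an unbounded number of parameters, so it is not clear that a small validation set can choose one at all.

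This paper makes three contributions.

**(i) The size of the set of trainable models.** We determine its worst-case metric entropy jointly in the accuracy, the number of sources and the condition number, up to logarithms (Theorem 1). The bound does not depend on the dimension, the step sizes or the length of training. It implies that one validation set compares *all* trainable models at once with error $\tilde O(n^{-1/2})$ (Corollary 1). This gives a finite-sample version of the oracle of [6] with no limit on the number of adaptive queries.

**(ii) Branch&Prune, a tree search over curricula.** The algorithm competes with the best curriculum without assuming any relation between target and sources (Theorem 2). Its regret decays as $\sqrt{K\kappa}\,n^{-3/4}$.

**(iii) Matching lower bounds for both resources.** Up to logarithmic factors, no algorithm improves on its validation size or on the exponent of its training budget (Theorem 3). Even with two sources and constant condition number, tuning a curriculum is a nonparametric problem, and no polynomial budget suffices.

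## 2 Related Work

The closest guarantees for choosing training data by validation concern fixed mixtures. Besides [6], Mansour et al. [10] obtain a selection cost of $\tilde O(\sqrt{K/n})$ by searching a net of the simplex. Das et al. [4] analyze a bilevel method when the validation loss is convex in the mixture weights. Time-varying mixtures are widely used in practice [5, 20], as is search with checkpoint re-use [7]. The empirical study [11] suggests that finding a good two-phase schedule may be much harder than finding a good mixture. The Ladder [3] handles arbitrary adaptive submissions, but tracks only the best score.

Two earlier works bound the entropy of reachable sets. Park, Şimşekli and Erdogdu [15] cover all SGD trajectories with a *fixed* step size $\eta$. Their bound is of order $\log K\log(1/\varepsilon)/(\eta\mu)$, which diverges as $\eta\to0$. We borrow their observation that contraction lets one discard the early part of a run. In control theory, Shirikyan [18] covers the integral of the control, which gives entropy of order $\varepsilon^{-1}\log(1/\varepsilon)$ for a fixed number of controls. Our bound is uniform over step sizes, lowers the exponent from $1$ to $2/3$ for convex gradient dynamics, and is tight.

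Several tools come from elsewhere. The $\varepsilon^{-2}$ bound is a sequential use of Maurey's empirical method [16]. The gain of half an order from an unbiased correction at a random time comes from randomized Runge–Kutta and midpoint methods [8, 17]. We use it for compression rather than simulation. Our selection rule is Audibert's star estimator [1, 9]. The budget lower bound hides a direction in high dimension, in the manner of [13].

## 3 Problem Setting and Model

### 3.1 Data model

There are $K\ge2$ sources $p_1,\dots,p_K$ and a target $p_{te}$. A model $w\in\mathbb R^d$ has a differentiable loss $f(w;z)$ on a sample $z$, with expectations $F_1,\dots,F_K$ and $F_{te}$. For $\alpha$ in the simplex, let $F^{(\alpha)}=\sum_i\alpha_iF_i$.

A **step** $(\eta,\alpha)$ maps $w$ to $w-\eta\nabla F^{(\alpha)}(w)$, where $0\le\eta\le1/\beta$ and $\beta$ is the smoothness constant below. A **curriculum** is a finite sequence of steps, and its **duration** is the sum of its step sizes. Let $\mathcal M(w,t)$ be the set of models reached from $w$ by curricula of duration at most $t$. For a given initial model $w_0$, the **trainable models** are
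$$\mathcal M=\bigcup_{t\geq 0}\mathcal M(w_0,t).$$
The closure of $\mathcal M$ contains every mixture optimum $w^*(\alpha)=\arg\min F^{(\alpha)}$.

### 3.2 Loss function model

**Assumption 1.** The functions $F_1,\dots,F_K,F_{te}$ are $\mu$-strongly convex and $\beta$-smooth. Their gradients have norm at most $L$ on a closed convex set $\mathcal W\supseteq\mathcal M$.

These are the conditions that [6] places on the averaged losses, with the Lipschitz bound restricted to the region that training visits. They hold, for instance, for a smooth, convex, $(L/2)$-Lipschitz loss plus a ridge penalty, with $w_0=0$. Write $\kappa=\beta/\mu$. Strong convexity gives $\operatorname{diam}\mathcal W\le2L/\mu$.

**Assumption 2.**

(a) Under every mixture, $\nabla f(w;z)$ is unbiased with variance at most $V$ whenever $\|w-w_0\|\le3L/\mu$.

(b) Under $p_{te}$, for all $u,v$, the centered difference $f(u;z)-f(v;z)$ is sub-Gaussian with variance proxy $\sigma^2\|u-v\|^2$.

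Throughout, $c$ and $C$ denote absolute constants, and $\tilde O$ hides powers of $\log(K\kappa/\varepsilon)$. We write $N(S,r)$ for the least number of closed Euclidean balls of radius $r$ that cover $S$.

## 4 Problem Formulation

An algorithm receives $n$ independent validation samples and may use them in any way. Let $\hat F$ be their average loss. The algorithm may also draw $\Lambda$ stochastic gradients, from mixtures of its choice, at points within $3L/\mu$ of $w_0$. It outputs any model $\hat w$, and its regret is
$$R(\hat w)=F_{te}(\hat w)-\inf_{w\in\mathcal M}F_{te}(w).$$
We ask which $n$ and $\Lambda$ guarantee $R(\hat w)\le\varepsilon L^2/\mu$ in every dimension. This benchmark is at least as strong as the best fixed mixture. If the target is a mixture, it equals $\min F_{te}$.

**Remark 1 (Why not train on the validation set?).** Assumption 2(b) limits the noise in each direction, not its norm. For $f(w;z)=\frac\mu2\|w-z\|^2$ with Gaussian $z$, the minimizer of $\hat F$ has expected excess loss $\sigma^2d/(2\mu n)$. We are interested in $d\gg n$.

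## 5 Algorithm

Branch&Prune trains a set of checkpoints that approximates $\mathcal M$, and then consults the validation set once.

**Long curricula split into short ones.** A curriculum of duration at most $2t$ consists of a part of duration at most $t$, one step, and another part of duration at most $t$. The search can therefore recurse on the duration.

**Close checkpoints have close futures.** Steps do not increase distances, so it suffices to keep one of any two nearby checkpoints. The number of survivors is then a packing number, which our entropy bound controls.

**Parameters.** Given $\varepsilon\le1/4$, let $\ell=\log(4/\varepsilon)$. Let $D$ be the least positive integer with $2^D\ge2\kappa\ell^2(D+1)/\varepsilon$. For $0\le j\le D$, put
$$\xi=\frac{\varepsilon}{(D+1)\ell},\qquad t_j=2^{j-D}\,\frac{2\ell}\mu,\qquad r_j=\xi Lt_j,\qquad \tau_j=\min\{t_j,1/\beta\},\qquad B=\lceil\xi^{-2}\rceil.$$
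The routine Branch$(w,j)$ applies to $w$, separately, each step with $\eta\le\tau_j$ for which all $\eta\alpha_i$ are multiples of $\tau_j/B$. This includes the zero step. It uses minibatch gradients, with the batch size given in Appendix C.

> **Algorithm 1: Branch&Prune**
> 1. Let $T=\text{Explore}(w_0,D)$.
> 2. Let $\hat w_1$ minimize $\hat F$ over $T$.
> 3. Return a minimizer $\hat w$ of $\hat F$ over the union of the segments $[\hat w_1,w]$, $w\in T$.

> **Algorithm 2: Explore$(w,j)$**
> 1. If $j=0$, let $U=\text{Branch}(w,0)$.
> 2. Otherwise, let $U$ be the union of $\text{Explore}(w'',j-1)$ over all $w'\in\text{Explore}(w,j-1)$ and $w''\in\text{Branch}(w',j)$.
> 3. Return a maximal subset of $U$ whose points are more than $r_j$ apart.

## 6 Theoretical Results

Proofs are deferred to the appendices. Recall that $H(\varepsilon)=\min\{\varepsilon^{-2},(K\kappa/\varepsilon)^{2/3}\}$. Below, $\varepsilon_0>0$ is an absolute constant.

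### 6.1 The entropy of the trainable models

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\le1/2$,*
$$\log N(\mathcal M,\varepsilon L/\mu)\le C\,H(\varepsilon)\log^3(K/\varepsilon).$$
*Conversely, for all $K\ge2$, $\kappa\ge4$ and $\varepsilon\le\varepsilon_0$, some instance satisfies*
$$\log N(\mathcal M,\varepsilon L/\mu)\ge H(\varepsilon)/\log^{14}(1/\varepsilon).$$

To see where $2/3$ comes from, treat $K,\mu,\beta,L$ as constants and cut a curriculum into $1/h$ pieces of duration $h$. The time spent on each source determines the effect of a piece up to $O(h^2)$. If these errors simply added, the total would be $O(h)$. We encode them so that they add in squares, which gives $h^{3/2}$ from about $1/h$ numbers.

For the lower bound, we build losses on which a curriculum operates an addressable memory. It spells out an address in a few fast-moving coordinates, and then writes bits into slow coordinates attached to that address.

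### 6.2 All trainable models can be validated at once

Let $Z=\hat F-F_{te}$.

**Corollary 1.** *Under Assumptions 1 and 2(b), with probability at least $1-\delta$,*
$$\sup_{u,v\in\mathcal M}|Z(u)-Z(v)|\le\frac{C\sigma L}{\mu\sqrt n}\Big(\log^{5/2}(K\kappa)+\sqrt{\log(1/\delta)}\Big).$$

The number of sources enters only through a logarithm. So if the per-example losses satisfy Assumption 1, we may treat each training example as a source. The corollary then covers every run of SGD, even when its data order, batches and step sizes (at most $1/\beta$) were chosen by inspecting the validation set.

### 6.3 The regret of the search

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon\le1/4$ and $\delta\in(0,1)$, and suppose that*
$$n\ge\frac{\sigma^2}{\varepsilon L^2}\Big(H(\sqrt\varepsilon)\log^5(K\kappa/\varepsilon)+\log(1/\delta)\Big).$$
*Then Branch&Prune achieves $R(\hat w)\le C\varepsilon L^2/\mu$ with probability at least $1-\delta$, using a budget*
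$$\Lambda\le\Big(1+\frac V{\delta L^2}\Big)\exp\big(\tilde O(H(\varepsilon))\big).$$

### 6.4 Neither cost can be reduced

**Theorem 3.** *Let $K\ge2$, $\kappa\ge4$, $\sigma>0$, $V\ge L^2$ and $\varepsilon\le\varepsilon_0$. Suppose an algorithm with $n$ validation samples and budget $\Lambda$ achieves $R(\hat w)\le\varepsilon L^2/\mu$ with probability at least $1/2$ on every instance with these parameters, in every dimension. Then*
$$n\ge\frac{\sigma^2}{\varepsilon L^2}\cdot\frac{H(\sqrt\varepsilon)}{\log^{23}(1/\varepsilon)}\qquad\text{and}\qquad\log(2\Lambda)\ge\frac{H(\varepsilon)}{\log^{14}(1/\varepsilon)}.$$

Each bound holds however large the other resource is. With $\bar n=nL^2/\sigma^2$, Theorems 2 and 3 show that for large $\bar n$ the minimax regret is, up to logarithms,
$$\frac{L^2}\mu\,\min\Big\{\bar n^{-1/2},\ \sqrt{K\kappa}\;\bar n^{-3/4}\Big\}.$$

**Remark 2 (Curricula can beat every fixed mixture).** As in Theorem 1 of [6], the map $\alpha\mapsto w^*(\alpha)$ is Lipschitz, here with constant $L/\mu$ in $\ell_1$. For $K=2$ the mixture optima therefore form a curve of length at most $2L/\mu$. It passes near only $O(1/\varepsilon)$ of the exponentially many separated models behind Theorem 1. If the target loss is minimized at one of the others, curricula approach its minimum while every $w^*(\alpha)$ stays bounded away from it.

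**Remark 3 (Scope).** The lower bounds are worst-case statements. They use non-quadratic source losses and targets that are not mixtures. We do not determine the rates for least squares or for nonconvex losses.

## Appendix A: Standard Facts

**(F1) Co-coercivity** [14, §2.1]. A convex $\beta$-smooth $F$ satisfies
$$\langle\nabla F(u)-\nabla F(v),u-v\rangle\ge\|\nabla F(u)-\nabla F(v)\|^2/\beta.$$
If $F$ is also $\mu$-strongly convex, a gradient step of size $\eta\le1/\beta$ is $(1-\eta\mu)$-Lipschitz.

**(F2) Dudley's inequality** [19, Theorem 8.1.6]. Suppose a centered continuous process on $S$ has sub-Gaussian increments with variance proxy $s^2\|u-v\|^2$. With probability at least $1-\delta$, its oscillation on $S$ is at most
$$Cs\Big(\int_0^\infty\sqrt{\log N(S,r)}\,dr+\operatorname{diam}(S)\sqrt{\log(2/\delta)}\Big).$$

**(F3)** [2] For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$.

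**(F4) Varshamov–Gilbert** [12, Lemma 4.7]. There is $\Omega\subseteq\{0,1\}^N$ with $\log|\Omega|\ge N/8$ and pairwise Hamming distances at least $N/4$.

**(F5) Fano's inequality.** If $M$ distributions have pairwise KL divergence at most $I$, every test among them has average success probability at most $(I+\log2)/\log M$.

## Appendix B: Covering the Trainable Models

We first prove a bound for finite durations. It uses convexity but not strong convexity.

**Proposition 1.** *Let $w\in\mathcal M$, $t>0$, $\varepsilon\le1/2$ and $b=\max\{1,\beta t\}$. Then*
$$\log N(\mathcal M(w,t),\varepsilon Lt)\le C\min\{\varepsilon^{-2},(Kb/\varepsilon)^{2/3}\}\log(K/\varepsilon).$$

Add an idle source $F_0=0$, and fix $h\le t$. A *short block* is a run of consecutive steps of duration at most $h$. A *long block* is a single step of size greater than $h$. Cut a curriculum of duration at most $t$ into as few blocks as possible. Any two adjacent blocks have total duration above $h$, so there are at most $3t/h$ blocks.

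We follow the true run with a *guide* $v\in\mathcal W$ that starts at the same point. When a block moves the true model from $w$ to $w^+$, we construct a random point $v^+$ with few possible values given $v$. We choose an outcome for which $\|v^+-w^+\|^2$ is at most its mean. We then project it onto $\mathcal W$, which does not increase that distance. The possible final guides form the cover.

**Lemma 1.** *Let $\beta h\le1/2$, $q=\beta h^2/K$ and $\zeta=\beta Lh^2/\sqrt K$. For each $v\in\mathcal W$ there is a set $\mathcal C(v)$ with $\log|\mathcal C(v)|\le CK\log(Kh/q)$ and the following property. For every short block from $w$ to $w^+$, some random $v^+\in\mathcal C(v)$ satisfies*
$$\mathbb E\|v^+-w^+\|^2\le\|v-w\|^2+680\,\zeta^2.$$

*Proof.* Pad the block to duration $h$ with an idle step. For $\theta\in[0,h)$, let $\alpha(\theta)$ be the mixture of the step in progress, and let $\pi(\theta)$ be the time at which that step began. Write $g_\theta=\nabla F^{(\alpha(\theta))}$. Running the block from $v$ gives the path
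$$x(\tau)=v-\int_0^\tau g_\theta(x(\pi(\theta)))\,d\theta.$$
Define $w(\tau)$ in the same way from $w$, so that $w(h)=w^+$. On the ball of radius $2Lh$ about $v$, all source gradients have norm at most $2L$. Hence $x$ stays in this ball.

A *draw* from an interval is a pair $(\theta,i)$, with $\theta$ uniform on the interval and $i\sim\alpha(\theta)$. All draws are independent. Put $k(\theta)=\lfloor K\pi(\theta)/h\rfloor$, and call $(i,k(\theta))$ the *label* of the draw. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*Step 1: a coarse path.* Let $u_0=v$. For $0\le l\le K-2$, take a draw from $[lh/K,(l+1)h/K)$ and set
$$u_{l+1}=u_l-\frac hK\nabla F_i(u_{k(\theta)}).$$
This is well defined because $k(\theta)\le l$, and the points stay in the same ball. The difference $u_l-x(lh/K)$ is a martingale of $L^2$ norm at most $2Lh/\sqrt K$, minus
$$\int_0^{lh/K}\big[g_\theta(u_{k(\theta)})-g_\theta(x(\pi(\theta)))\big]d\theta.$$
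Therefore $E=\max_l\|u_l-x(lh/K)\|_{L^2}$ satisfies $E\le2Lh/\sqrt K+\beta h(E+2Lh/K)$. So $E\le6Lh/\sqrt K$, and for every $\theta$,
$$\|u_{k(\theta)}-x(\pi(\theta))\|_{L^2}\le8Lh/\sqrt K.\tag{1}$$

*Step 2: a finer estimate.* Let $m(\tau)=v-\int_0^\tau g_\theta(u_{k(\theta)})\,d\theta$. By (1), $\|m(\tau)-x(\tau)\|_{L^2}\le8\zeta$.

Round $X_i(\tau)=\int_0^\tau\alpha_i(\theta)\,d\theta$ to $\hat X_i(\tau)=q\lfloor X_i(\tau)/q+U_i\rfloor$, where the $U_i$ are independent and uniform on $[0,1)$. Take $K$ draws $(\theta_l,i_l)$ from $[0,h)$, and set
$$\hat m(\tau)=v-\sum_{i=1}^K\hat X_i(\tau)\nabla F_i(v)-\frac hK\sum_{l:\,\theta_l<\tau}\big[\nabla F_{i_l}(u_{k(\theta_l)})-\nabla F_{i_l}(v)\big].$$
Given the coarse path, $\hat m(\tau)$ has mean $m(\tau)$ and variance at most $Kq^2L^2+K(2\beta Lh^2/K)^2=5\zeta^2$. Thus
$$\|\hat m(\tau)-x(\tau)\|_{L^2}\le9\zeta.\tag{2}$$

*Step 3: one correction.* Take a last draw $(\theta,i)$ from $[0,h)$, and set
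$$v^+=\hat m(h)-h\big[\nabla F_i(\hat m(\pi(\theta)))-\nabla F_i(u_{k(\theta)})\big].$$
Given $v$, this point is determined by $2K$ labels, the set $\{l:\theta_l<\pi(\theta)\}$, and the vectors $\hat X(h)$ and $\hat X(\pi(\theta))$. Each of these vectors has at most $(h/q+2)^K$ values. This defines $\mathcal C(v)$ independently of the block and bounds its size.

By (1) and (2), $\|v^+-x(h)\|_{L^2}\le9\zeta+\beta h(9\zeta+8Lh/\sqrt K)\le22\zeta$. So $v^+$ has variance at most $484\zeta^2$.

*Step 4: co-coercivity absorbs the bias.* Put
$$e=v-w,\qquad G_\theta=g_\theta(\hat m(\pi(\theta)))-g_\theta(w(\pi(\theta))),\qquad A=\int_0^h\|G_\theta\|_{L^2}^2\,d\theta.$$
The terms $g_\theta(u_{k(\theta)})$ cancel in expectation, so $\mathbb Ev^+-w^+=e-\mathbb E\int_0^hG_\theta\,d\theta$. Write $\hat m(\pi(\theta))-w(\pi(\theta))=e+s_\theta$, where
$$s_\theta=\hat m(\pi(\theta))-x(\pi(\theta))-\int_0^{\pi(\theta)}\big[g_\tau(x(\pi(\tau)))-g_\tau(w(\pi(\tau)))\big]d\tau.$$
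By (2), the integrand has norm at most $\|G_\tau\|_{L^2}+9\beta\zeta$. Hence $\|s_\theta\|_{L^2}\le14\zeta+\sqrt{hA}$.

By (F1), $\langle e+s_\theta,G_\theta\rangle\ge\|G_\theta\|^2/\beta$. It follows that $2\langle e,G_\theta\rangle\ge\|G_\theta\|^2/\beta-\beta\|s_\theta\|^2$. Therefore
$$\|\mathbb Ev^+-w^+\|^2\le\|e\|^2-A/\beta+\beta h(392\zeta^2+2hA)+hA\le\|e\|^2+196\zeta^2,$$
because $2\beta^2h^2+\beta h\le1$. Adding the variance proves the lemma. ∎

*Proof of Proposition 1.* **The bound $\varepsilon^{-2}$.** Consider a block with steps $(\eta_k,\alpha_k)$ and duration $h'$, and let $s=\max\{1,\lceil h'/h\rceil\}$. Draw $i_1,\dots,i_s$ independently, giving source $i$ probability $\sum_k\eta_k\alpha_{k,i}/(sh)$ and the idle source the rest. Put
$$v^+=v-h\sum_{l=1}^s\nabla F_{i_l}(v).$$
Its variance is at most $sh^2L^2$, and its mean is $v-\sum_k\eta_k\nabla F^{(\alpha_k)}(v)$.

For a long block, (F1) gives $\|\mathbb Ev^+-w^+\|\le\|v-w\|$. For a short block with true iterates $w_k$, we have $\mathbb Ev^+-w^+=v-w-G$, where
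$$G=\sum_k\eta_k\big[\nabla F^{(\alpha_k)}(v)-\nabla F^{(\alpha_k)}(w_k)\big].$$
Here $\|G\|\le2hL$. Monotonicity of gradients and $\|w_k-w\|\le hL$ give $\langle v-w,G\rangle\ge-2h^2L^2$.

In both cases the squared error grows by at most $9sh^2L^2$. The values of $s$ sum to at most $4t/h$, so $h=\varepsilon^2t/36$ gives final error at most $\varepsilon Lt$. The final guide is determined by at most $144/\varepsilon^2$ indices together with the block boundaries. It thus has at most $(2K+3)^{144/\varepsilon^2}$ values.

**The bound $(Kb/\varepsilon)^{2/3}$.** We may assume $Kb\le\varepsilon^{-2}$, since otherwise the first bound is the smaller one. Set
$$h=t/J,\qquad J=\Big(\frac{2040\,b^2}{K\varepsilon^2}\Big)^{1/3}\ge2b.$$
For short blocks, apply Lemma 1 with the valid smoothness constant $b/t\ge\beta$. Then $\zeta=bLt/(J^2\sqrt K)$, and $t/q=KJ^2/b$ is polynomial in $K/\varepsilon$.

For a long block, round the numbers $\eta\alpha_i$ independently and without bias to multiples of $q$, and apply the rounded update to $v$. By (F1), the squared error grows by at most $Kq^2L^2=\zeta^2$.

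After at most $3J$ blocks the squared error is at most $2040J\zeta^2=\varepsilon^2L^2t^2$. The logarithm of the number of final guides is at most $CJK\log(K/\varepsilon)$, and $JK\le C(Kb/\varepsilon)^{2/3}$. ∎

*Proof of the upper bound in Theorem 1.* Let $\ell=\log(4/\varepsilon)$. If a curriculum lasts longer than $2\ell/\mu$, take its shortest suffix of duration at least $\ell/\mu$. This suffix has duration at most $2\ell/\mu$. By (F1), running it from $w_0$ changes the endpoint by at most $e^{-\ell}\operatorname{diam}\mathcal W$. Thus
$$\text{every point of }\mathcal M\text{ is within }\varepsilon L/(2\mu)\text{ of }\mathcal M(w_0,2\ell/\mu).\tag{3}$$
Now apply Proposition 1 with accuracy $\varepsilon/(4\ell)$ and $b=2\kappa\ell$. ∎

*Proof of Corollary 1.* We have $y\sqrt{H(y)}=\min\{1,(y\sqrt{K\kappa})^{2/3}\}$. Splitting the integral at $y=(K\kappa)^{-1/2}$ gives, for $x\le1/2$,
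$$\int_0^x\sqrt{H(y)\log^3(K/y)}\,dy\le Cx\sqrt{H(x)}\,\log^{5/2}(K\kappa/x).\tag{4}$$
Apply (F2) to $Z$ with $s=\sigma/\sqrt n$, using Theorem 1, (4) and $\operatorname{diam}\mathcal M\le2L/\mu$. ∎

## Appendix C: Analysis of the Tree Search

The *shadow* $\tilde w\in\mathcal M$ of a checkpoint $w$ is the model obtained by repeating its history with exact gradients. Put $e_0=r_0/4$. The choice of $D$ gives $\beta t_0\le\xi$, so $e_0\le\varepsilon L/\beta$.

Call a run *accurate* if every minibatch gradient has error at most $\mu e_0$. In an accurate run, every checkpoint is within $e_0$ of its shadow. This follows by induction from (F1), since $(1-\eta\mu)e_0+\eta\mu e_0=e_0$.

**Lemma 2.** *In an accurate run, the shadows of the points returned by $\mathrm{Explore}(w,j)$ lie in $\mathcal M(\tilde w,(j+1)t_j)$ and are more than $r_j/2$ apart. Every point of $\mathcal M(\tilde w,t_j)$ is within $4(j+1)r_j$ of one of them.*

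*Proof.* The duration bound follows by induction from $2jt_{j-1}+t_j=(j+1)t_j$. Since $2e_0\le r_j/2$, retained shadows are more than $r_j/2$ apart, and every pruned shadow is within $3r_j/2$ of a retained one.

From any point of $\mathcal W$, a step with $\eta\le\tau_j$ is matched to within $r_j$ by a step used in Branch. To see this, draw $B$ indices with probabilities $\eta\alpha_i/\tau_j$ (idle otherwise), and give each weight $\tau_j/B$. The mean squared error is at most $L^2\tau_j^2/B\le r_j^2$.

For $j=0$, evaluate all gradients of the curriculum at $\tilde w$. This turns it into one step and moves its endpoint by at most $\beta Lt_0^2\le r_0$. The total error is at most $r_0+r_0+3r_0/2\le4r_0$.

For $j\ge1$, split the curriculum into its longest prefix of duration at most $t_{j-1}$, the next step, and the remainder. The remainder has duration at most $t_{j-1}$. Approximate the three parts in turn. By (F1), later steps do not amplify earlier errors, so the total is at most
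$$2\cdot4jr_{j-1}+r_j+3r_j/2\le4(j+1)r_j.\qquad∎$$

*Proof of Theorem 2.* **Budget.** Apply Proposition 1 with duration $(j+1)t_j$ and accuracy $\xi/(4(j+1))$. By Lemma 2, in an accurate run each call returns at most $\exp(\tilde O(H(\varepsilon)))$ points. Branch uses $\binom{B+K}K\le(B+K)^{\min\{B,K\}}$ steps, and $\min\{\varepsilon^{-2},K\}\le H(\varepsilon)$. Let $Q=\exp(\tilde O(H(\varepsilon)))$ bound both numbers.

If $S_j$ is the largest number of steps in a call at level $j$, then $S_0\le Q$ and $1+S_j\le(1+Q^2)(1+S_{j-1})$. Since $D=O(\log(\kappa/\varepsilon))$, an accurate run takes at most
$$\bar S=(1+Q^2)^{D+1}=\exp(\tilde O(H(\varepsilon)))$$
steps. We abort the run if it exceeds $\bar S$ steps or leaves the permitted ball. Neither happens while all gradients are accurate.

Use batches of size $1+\lfloor2\bar SV/(\delta\mu^2e_0^2)\rfloor$. By Chebyshev's inequality and a union bound, the run is accurate with probability at least $1-\delta/2$. Because $L/(\mu e_0)$ is polynomial in $\kappa/\varepsilon$, the budget is as stated. Condition on an accurate run from now on. The set $T$ is independent of the validation samples.

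**Approximation.** By (3) and Lemma 2, every trainable model is within $9\varepsilon L/\mu$ of the shadow of a point of $T$. Passing from a shadow to its checkpoint raises $F_{te}$ by at most $Le_0+\beta e_0^2/2\le2Le_0$. So some $w^\circ\in T$ has $R(w^\circ)\le11\varepsilon L^2/\mu$.

**Concentration.** Let $S$ be the union of all segments between points of $T$. Distances in $T$ are at most twice the distances between the corresponding shadows, so $N(T,4r)\le N(\mathcal M,r)$. Covering the two endpoints and the position along the segment, Theorem 1 gives
$$\log N(S,yL/\mu)\le CH(y)\log^3(K/y)\qquad(y\le1/2).$$

Put $x=\sqrt\varepsilon L/\mu$ and $\Gamma=H(\sqrt\varepsilon)\log^5(K\kappa/\varepsilon)+\log(1/\delta)$. Partition $S$ into at most $N(S,x)$ cells, each inside a ball of radius $x$, and choose a point in each cell. Apply (F2) and (4) within each cell, and the sub-Gaussian tail bound to each pair of chosen points. By a union bound, with probability at least $1-\delta/2$, all $u,v\in S$ satisfy
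$$|Z(u)-Z(v)|\le C\sigma\sqrt{\Gamma/n}\,(\|u-v\|+x)\le\frac\mu{40}\|u-v\|^2+a,\tag{5}$$
where $a=C'\varepsilon L^2/\mu$ for an absolute constant $C'$. The second inequality uses $\sigma\sqrt{\Gamma/n}\le\mu x$.

**Selection.** Let $v\in\{w^\circ,\hat w\}$. The midpoint $m$ of $\hat w_1$ and $v$ is a candidate in step 3 of Algorithm 1, so $\hat F(\hat w)\le\hat F(m)$. Also, $\hat F(w^\circ)$ is at least both $\hat F(\hat w_1)$ and $\hat F(v)$. Strong convexity and (5) give
$$\hat F(w^\circ)-\hat F(\hat w)\ge\frac{\hat F(\hat w_1)+\hat F(v)}2-\hat F(m)\ge\frac\mu{10}\|\hat w_1-v\|^2-a.$$
Averaging over the two choices of $v$ gives $\hat F(w^\circ)-\hat F(\hat w)\ge\frac\mu{40}\|\hat w-w^\circ\|^2-a$. One more use of (5) yields $F_{te}(\hat w)\le F_{te}(w^\circ)+2a$. ∎

## Appendix D: Lower Bounds

### D.1 A loss that writes to memory

The following function pushes a coordinate $y_j$ upward while a vector $v$ visits a set $S_j$. It is convex up to a small multiple of $\|v\|^2$ and needs no added curvature in $y$. So $y$ can retain its contents for a long time.

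**Lemma 3.** *Let $S_1,\dots,S_M$ be nonempty closed convex sets at pairwise distance at least $3\rho$, and put $\gamma=1/(128(2+\log M))$. There is a function $\Psi(v,y)$, with $y\in\mathbb R^M$, such that the following hold for $\lambda_j=-\partial\Psi/\partial y_j$.*

*(a) The gradient $\nabla\Psi$ is $\frac18$-Lipschitz, $\|\nabla\Psi\|\le2\gamma\rho$, and $0\le\lambda_j\le\gamma\rho$. The function $\Psi+\|v\|^2/16$ is convex.*

*(b) Suppose $y\ge0$, and call $j$ active if $\operatorname{dist}(v,S_j)<3\rho/2$. Then $\lambda_j=0$ for inactive $j$, and $\lambda_j=\gamma(\rho-y_j)_+$ if $v\in S_j$. Moreover, $\nabla_v\Psi$ lies in the span of the vectors $v-\Pi_{S_j}(v)$ with $j$ active, where $\Pi$ denotes projection.*

*(c) If $\operatorname{dist}(v,S_j)\ge2\rho$ and $y_j\ge-\rho/2$ for all $j$, then $\nabla\Psi=0$.*

*Proof.* Let $\phi_j$ be the Moreau envelope of $d_j=\operatorname{dist}(\cdot,S_j)$ with parameter $\rho$. It equals $d_j^2/(2\rho)$ for $d_j\le\rho$ and $d_j-\rho/2$ otherwise. It is convex, $1$-Lipschitz and $(1/\rho)$-smooth, and its gradient is parallel to $v-\Pi_{S_j}(v)$.

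Put $u_j=\rho-\phi_j(v)-y_j$, $p=2+\log M$ and $q=p/(p-1)$. Define
$$\Psi(v,y)=\max_{\lambda\ge0,\ \|\lambda\|_1\le\gamma\rho}\Big\{\langle\lambda,u\rangle-\frac{\|\lambda\|_q^2}{2\gamma}\Big\}.$$
By (F3) and $\|\lambda\|_1\le e\|\lambda\|_q$, the maximizer is unique and satisfies $\|\lambda(u)-\lambda(u')\|_1\le e^2\gamma p\|u-u'\|_\infty$. Thus $\nabla\Psi=\sum_j\lambda_j\nabla u_j$. Since $\|\nabla u_j\|\le\sqrt2$, this gradient has norm at most $2\gamma\rho$ and Lipschitz constant at most $(2e^2p+1)\gamma\le1/8$. Also, $\Psi+\gamma\|v\|^2/2$ is a maximum of convex functions. This proves (a).

If $u_j\le0$, setting $\lambda_j=0$ does not lower the objective, so the maximizer has $\lambda_j=0$. This proves (c). If $y\ge0$, then $u_j\le\rho$, and $u_j>0$ is possible only for an active index. There is at most one active index. Hence $\lambda_j=\gamma(u_j)_+$, which gives (b). ∎

### D.2 The hard sources

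Replacing $F(w)$ by a multiple of $F(w/b)$ changes $\mu$ and $L$ arbitrarily, while preserving $\kappa$ and all normalized quantities. So we may choose convenient values of $\mu$ and $L$. Let $\ell=\log(1/\varepsilon)$, with $\varepsilon$ below a sufficiently small absolute constant.

**Lemma 4.** *For all $K\ge2$ and $\kappa\ge4$, there are sources satisfying Assumption 1, a number $\Delta$, and points $\{w^\omega\}_{\omega\in\Omega}$ in the closure of $\mathcal M$ such that*
$$\varepsilon\ell\le\frac{\mu\Delta}L\le\varepsilon\ell^4,\qquad\log|\Omega|\ge\frac{H(\varepsilon)}{\ell^{14}},\qquad\Delta\le\|w^\omega-w^{\omega'}\|\le102\Delta\quad(\omega\ne\omega').$$

*Proof.* **Parameters.** Set
$$Q=\min\{K\kappa,\varepsilon^{-2}\ell^{-15}\},\qquad\kappa'=\min\{\kappa,Q/2\},\qquad P=\lfloor Q/(2\kappa')\rfloor,\qquad\nu=2/\kappa',$$
$$m=\lceil3\ell\rceil,\qquad A=\lceil\kappa'/(2\ell)\rceil,\qquad J=\lfloor(P\kappa'\varepsilon^2)^{-1/3}\ell^{-2}\rfloor.$$
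Then $\nu\le1/2$, $1\le P\le K/2$, $Q/4\le P\kappa'\le Q/2$, $A\le\kappa'\le2^m$ and $J\ge\lfloor\ell^3\rfloor$. Fix $A$ distinct *addresses* $a\in\{0,1\}^m$.

**Losses.** A model consists of a *cursor* $s\in\mathbb R$, a *register* $r\in\mathbb R^m$, and *memories* $y=(y_1,\dots,y_P)$ with $y_k\in\mathbb R^{AJ}$. Write $v=(s,r)$, and take $w_0=0$.

Let $\Psi_1(s,r)$ be given by Lemma 3 for the points $-l/(4m)$, $1\le l\le m$, with $\rho_1=e^{-6}/(100m)$. Call its constant $\gamma_1$. Put $\vartheta=25\gamma_1\rho_1^2$ and
$$B_a=\{r:\ r_l\le\vartheta\text{ if }a_l=0,\quad r_l\ge2\vartheta\text{ if }a_l=1\}.$$
Distinct sets $B_a$ are at least $\vartheta\ge c/(m^2\log m)$ apart.

Let $\Psi_2(v,y_k)$ be given by Lemma 3 for the sets $S_{a,j}=\{j/(4J)\}\times B_a$, $1\le j\le J$, with $\rho_2=1/(2000J)$. The lemma applies because $J\ge\lfloor\ell^3\rfloor$ gives $3\rho_2\le\vartheta$. Its constant satisfies $c/\ell\le\gamma_2\le1$.

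We use $P$ pairs of sources, repeating one source if needed to reach $K$:
$$F_{k,\pm}(w)=\tfrac12\|v\|^2+\tfrac\nu2\|y\|^2+\Psi_1(s,r)+\Psi_2(v,y_k)\mp s.$$
By Lemma 3(a), these functions are $\frac32$-smooth and $\mu$-strongly convex with $\mu=3\nu/4$. We may take $\beta=\kappa\mu\ge3/2$. Every step preserves $\mathcal W=\{\|v\|\le2,\ \|y\|\le1/\nu\}$, on which the gradients are bounded by $L=5$. Each source is a point mass with the stated loss. Their gradients differ by less than $3$ everywhere, so $V=L^2$ is valid.

**Curricula.** By convergence of Euler's method, the closure of $\mathcal M$ contains the endpoint of $\dot w=-\nabla F^{(\alpha(t))}(w)$ for every piecewise continuous $\alpha(t)$. Fix bits $\omega=(\omega_{k,a,j})\in\{0,1\}^{PAJ}$. We prescribe the cursor path $s(t)$ and the weights $\pi_k(t)$ of the pairs. These weights equal $1/P$ unless stated otherwise. For each address $a$ in turn, run three phases.

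1. *Clear.* Hold $s=0$ for time $\log(1/\rho_1)$.
2. *Address.* Move $s$ to $-1/4$ and back at speed $1/4$. For each $l$ with $a_l=1$, pause once at $-l/(4m)$ for time $1/m$.
3. *Write.* Move $s$ to $1/4$ and back at speed $1/4$. For each $(k,j)$ with $\omega_{k,a,j}=1$, pause once at $j/(4J)$ for time $1/(PJ)$, with $\pi_k=1$. Then wait at $0$ until this phase has lasted exactly $3$.

The last two phases take time at most $6$, and all three take time at most $\ell$. Let $r$ and $y$ solve
$$\dot r=-r-\nabla_r\Psi_1(s,r),\qquad\dot y_k=-\nu y_k-\pi_k\nabla_{y_k}\Psi_2(v,y_k),$$
starting from zero. Both stay nonnegative, and $r_l\le\gamma_1\rho_1$.

**The register holds the address.** After clearing, $r_l\le\gamma_1\rho_1^2$. If $a_l=0$, index $l$ is then active for time at most $24\rho_1$, so $r_l\le\vartheta$ throughout the write phase. If $a_l=1$, the pause supplies input at rate at least $\gamma_1\rho_1/2$ for time $1/m$. So throughout the write phase,
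$$r_l\ge e^{-6}\gamma_1\rho_1/(2m)=2\vartheta.$$
Thus $r\in B_a$ during the write phase of $a$. Since $\Psi_1$ is inactive for $s\ge0$, the path $r(t)$ does not depend on $\omega$.

**The path is a training run.** The index $(a,j)$ of $\Psi_2$ can be active only when $s>0$, hence only in a write phase. That phase must belong to $a$, because the sets $B_a$ are $\vartheta$ apart. Then $r\in B_a$, so Lemma 3(b) gives $\nabla_r\Psi_2=0$ along the whole path. Put
$$u=\dot s+s+\partial_s\Psi_1+\sum_k\pi_k\,\partial_s\Psi_2(v,y_k).$$
We have $|u|\le1$. Our path solves the flow with weights $\alpha_{k,\pm}=\pi_k(1\pm u)/2$. Let $w^\omega$ be its endpoint, with memory part $y^\omega$. Its $v$ part does not depend on $\omega$.

**The memory holds the bits.** Let $a_0=\gamma_2\rho_2/(100PJ)$. The cursor moves through the active zone of $(a,j)$ for time at most $24\rho_2$, with $\pi_k=1/P$. During the pauses of other pairs, $\pi_k=0$. So the total input to $y_{k,a,j}$ is at most
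$$\gamma_2\rho_2\Big(\frac{24\rho_2}P+\frac{\omega_{k,a,j}}{PJ}\Big)=(1.2+100\,\omega_{k,a,j})\,a_0\le\rho_2/2.$$
If the bit is $1$, its pause therefore supplies at least $50a_0$. At most $3+(A-1)\ell\le2.5/\nu$ time passes from the start of that pause to the end of the run. The final value is thus at least $50e^{-2.5}a_0>4a_0$.

So the final values lie in $[0,1.2a_0]$ for zeros and in $[4a_0,102a_0]$ for ones. Take $\Omega$ from (F4), and put $\Delta=a_0\sqrt{PAJ}$. The distance bounds follow, as does $\|y^\omega\|\le102\Delta$.

**The scale and the count.** Up to absolute constants,
$$\frac{\mu\Delta}L\asymp\gamma_2\sqrt{A/\kappa'}\;(P\kappa')^{-1/2}J^{-3/2}\asymp\gamma_2\sqrt{A/\kappa'}\;\varepsilon\ell^3.$$
This lies between $c\varepsilon\ell^{3/2}$ and $C\varepsilon\ell^3$. Also,
$$\log|\Omega|\ge PAJ/8\ge c(Q/\varepsilon)^{2/3}\ell^{-3}\ge cH(\varepsilon)\ell^{-13}.$$
Both claims follow for small $\varepsilon$. ∎

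Since $\Delta>2\varepsilon L/\mu$, Lemma 4 proves the lower bound in Theorem 1.

### D.3 Proof of Theorem 3

**Validation size.** Use Lemma 4 at scale $\sqrt\varepsilon$, and reveal the sources to the learner. Let the target sample be $z\sim\mathcal N(w^\omega,(\sigma/\mu)^2I)$, with loss $\frac\mu2\|w-z\|^2$. Assumptions 1 and 2 hold, and $R(w)=\frac\mu2\|w-w^\omega\|^2$.

Regret at most $\varepsilon L^2/\mu<\mu\Delta^2/8$ identifies $\omega$. The pairwise KL divergences of the validation sets are at most $n(102\mu\Delta)^2/(2\sigma^2)$. By (F5),
$$n\ge\frac{c\,\sigma^2\log|\Omega|}{(\mu\Delta)^2}\ge\frac{c\,\sigma^2H(\sqrt\varepsilon)}{\varepsilon L^2\ell^{22}}.$$
This gives the first claim.

**Training budget.** Use Lemma 4 at scale $\varepsilon$, and append coordinates $x\in\mathbb R^{d'}$. The instance has a secret $(\omega,i)\in\Omega\times[d']$. Let $\Psi_3(y,x_i)$ be given by Lemma 3 for a single set, the ball of radius $\Delta/6$ about $y^\omega$. Take $\rho_3=\Delta/6$, and note that $\gamma_3=1/256$. Add
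$$\tfrac\nu2\|x\|^2+\nu\Psi_3(y,x_i)$$
to every source. The constants $\mu,\beta,L,V$ remain valid, with $\mathcal W=\{\|v\|\le2,\ \|(y,x)\|\le1/\nu\}$.

*Some curriculum makes $x_i$ large.* Extend the schedule for $\omega$ by holding $s=0$ for a further time $1/(2000\nu)$. On the original sources, $y$ stays within $102\Delta/2000$ of $y^\omega$ during this time. The vector $v$ ends at a point $v^\circ$ that does not depend on $\omega$.

Run the same weights $\alpha(t)$ on the new sources. The extra force on $(v,y)$ has norm at most $2\nu\gamma_3\rho_3$. By strong convexity, it displaces the path by at most $2\nu\gamma_3\rho_3/\mu=\Delta/576$. So $y$ lies in the ball throughout the extension. At all times $0\le x_i\le\gamma_3\rho_3$, and during the extension
$$\dot x_i\ge-\nu x_i+\nu\gamma_3\rho_3/2.$$
Hence $x_i$ ends at or above $c_1\Delta$, for an absolute constant $c_1\in(0,1/3)$.

*The target rewards $x_i$.* Let the target sample be $z\sim\mathcal N((v^\circ,0,e_i/\nu),(\sigma/\nu)^2I)$, with loss $\frac\nu2\|w-z\|^2$. The assumptions hold. After subtracting a constant,
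$$F_{te}(w)=\tfrac\nu2\|w-(v^\circ,0,0)\|^2-x_i.$$
The run above shows that $\inf_{\mathcal M}F_{te}\le C\nu\Delta^2-c_1\Delta\le-c_1\Delta/2$, since $\nu\Delta\le C\varepsilon\ell^4$. Also, $\varepsilon L^2/\mu\le c_1\Delta/4$ for small $\varepsilon$. A successful output therefore has $x_i\ge c_1\Delta/4$ and $\|x\|\le2/\nu$.

*The secret cannot be found cheaply.* Consider the *reference run* of the algorithm, which has the same validation data but faces sources with $\Psi_3$ deleted. Define two events for this run.

- $E_\omega$: some query has $\|y-y^\omega\|<\Delta/2$.
- $E'_i$: either some query has $|x_i|\ge c_1\Delta/4$, or the output has $|x_i|\ge c_1\Delta/4$ and $\|x\|\le2/\nu$.

If neither occurs, Lemma 3(c) shows that the real run coincides with the reference run, and so it fails.

The reference run does not depend on $\omega$, and each query triggers at most one event $E_\omega$. The probability of $E_\omega$, averaged over $\omega$, is thus at most $\Lambda/|\Omega|$.

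The points that can trigger $E'_i$ number at most $\Lambda+1$ and have bounded norm. So at most $C_*$ of the events $E'_i$ occur in any run, where $C_*$ does not depend on $d'$. Let $\mathbb P_i$ be the law of the reference run, and let $\mathbb P_0$ be its law when the target mean is $(v^\circ,0,0)$. Their likelihood ratio has second moment $e^{n/\sigma^2}$ under $\mathbb P_0$. By the Cauchy–Schwarz inequality,
$$\frac1{d'}\sum_i\mathbb P_i(E'_i)\le\Big(\frac{e^{n/\sigma^2}}{d'}\sum_i\mathbb P_0(E'_i)\Big)^{1/2}\le\Big(\frac{e^{n/\sigma^2}C_*}{d'}\Big)^{1/2}.$$
This tends to zero as $d'\to\infty$. Success probability $1/2$ in every dimension therefore forces $\Lambda\ge|\Omega|/2$, and Lemma 4 gives the second claim. ∎
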